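# The rate of convergence of proximal decomposition for almost every constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact Chen–Teboulle decomposition method for $\min\{f(x)+g(z): Ax=z\}$, where $f$ and $g$ are fixed but arbitrary closed proper convex functions. For almost every matrix $A$ admitting a solution $x^*\neq0$ and a multiplier $y^*\ne0$, we prove that the error after $k$ iterations is eventually at most $\exp(-c\sqrt{k/\log\log k})$. This order is optimal, iterated logarithm included. For each constant step $\lambda<1/2$ we construct $f$ and $g$ for which a matching lower bound holds for infinitely many $k$, for almost every matrix in an open set and for an open set of starting points. The rate is linear for almost every $A$ with $\langle y^*,Ax^*\rangle\neq0$. If $A$ alone receives a Gaussian perturbation and $\|x^*\|/\|y^*\|$ lies in a prescribed range, we obtain with high probability a polynomial iteration bound that is otherwise independent of $f$, $g$ and the size of the solution.

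*AMS Subject Classification:* 90C25, 90C31, 60F15.

*Key words:* Convex programming; Decomposition; Error bounds; Smoothed analysis; Law of the iterated logarithm

## 1. Introduction

This paper determines the rate that proximal decomposition guarantees when the constraint matrix is typical, the solution and multiplier are nonzero, and the objective is merely convex. The problem is

$$\text{(P)}\qquad \min\{f(x)+g(z): Ax=z\},$$

with $f$ and $g$ closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. The saddle points $w^*=(x^*,z^*,y^*)$ of its Lagrangian are the zeros of

$$S(x,z,y)=(\partial f(x)+A^{\mathrm T}y)\times(\partial g(z)-y)\times\{z-Ax\}.$$

Chen and Teboulle [5] introduced the predictor corrector proximal multiplier method (PCPM), which treats $f$ and $g$ in separate proximal steps. They proved convergence whenever a saddle point exists. For a linear rate they used Rockafellar's condition [15], their Assumption B: the saddle point is unique and

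$$\|w-w^*\|\le\mu\|v\|\quad\text{whenever } v\in S(w)\text{ and }\|v\|\text{ is small}. \tag{1.1}$$

Conditions of this type remain the basis of linear rates for splitting methods. They have been verified under polyhedrality, strict complementarity or nondegeneracy; see [7, 10, 11]. It is natural to ask what is true of a typical problem without such structure.

One classical answer varies the objective and the right-hand side. By Mignot's theorem [13], $S^{-1}$ is differentiable almost everywhere on its domain, so (1.1) holds after almost every shift of $S$ that leaves the problem solvable. Related results are known for smooth and semialgebraic programs [8, 18], and for conic programs with all data generic [1, 14].

Here we keep $f$ and $g$ fixed and vary only $A$. This is the relevant model when the functions describe a chosen loss, regularizer or strategy set, and the matrix holds the data. Gaussian matrices are well conditioned with high probability [17], and Xiong [20] obtained polynomial bounds for a restarted primal–dual method on a model of random linear programs. The closest work is that of Anagnostides and Sandholm [2]. They perturb only the payoff matrix of a game on two simplices and obtain linear convergence with polynomial constants. We know of no corresponding result for general $f$ and $g$.

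Mignot's theorem does not supply one. A change $\Delta$ in the matrix acts on the optimality conditions through $(\Delta^{\mathrm T}y,-\Delta x)$, which is orthogonal to $(x,y)$. One direction is therefore missing. We show that this matters: (1.1) can fail for almost every matrix in an open set. When $x^*\ne0$ and $y^*\neq0$, however, it fails almost everywhere by at most a factor of order

$$\sqrt{\log(1/\|v\|)\,\log\log\log(1/\|v\|)}.$$

The reason is that along a rank-one line of matrices, a certain function of the solution is affine up to an error controlled by a monotone function. Its dyadic slopes form a martingale. The use of such martingales comes from the laws of the iterated logarithm of Makarov [12] and Anderson and Pitt [3], the latter for the functions of Zygmund [21]. Our three-point estimate is related to cross-ratio distortion in one-dimensional dynamics [6]. The separation of primal and dual growth, used in Section 3, also appears in [7, 10].

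Section 2 describes the method and the error bound, and Section 3 proves that bound for random matrices. Section 4 derives the rates. Section 5 shows that the error bound and the general rate are sharp. Section 6 treats the alternating direction method and some applications. We use the terminology of [16]. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. The method and a logarithmic error bound

The exact PCPM generates $w^k=(x^k,z^k,y^k)$ by

$$\begin{aligned}
p^{k+1}&=y^k+\lambda_k(Ax^k-z^k),\\
x^{k+1}&=\operatorname{prox}_{\lambda_kf}(x^k-\lambda_kA^{\mathrm T}p^{k+1}),\qquad z^{k+1}=\operatorname{prox}_{\lambda_kg}(z^k+\lambda_kp^{k+1}),\\
y^{k+1}&=y^k+\lambda_k(Ax^{k+1}-z^{k+1}).
\end{aligned}$$

As in [5], we require

$$0<\inf_k\lambda_k\le\sup_k\lambda_k<\frac1{2\max\{1,\|A\|\}}. \tag{2.1}$$

By [5, (3.13), (4.10), (4.16)], there are $v^{k+1}\in S(w^{k+1})$ such that, for every saddle point $w^*$,

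$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\gamma\|v^{k+1}\|^2, \tag{2.2}$$

where $\gamma=\inf_k\frac14\lambda_k^2(1-4\lambda_k^2\max\{1,\|A\|\}^2)>0$.

For $0<\tau\le1$ put

$$\Lambda(\tau)=\sqrt{u\log\log u}\quad\text{with }u=16+\log(1/\tau),\qquad \psi(\tau)=\tau\Lambda(\tau),$$

and let $\psi(0)=0$. Since $0<d\log\Lambda/d\log u\le1$, the function $\Lambda$ decreases, $\sqrt\tau\Lambda(\tau)$ increases, and $\Lambda(\tau^2)\le2\Lambda(\tau)$. Also $4\tau\le\psi(\tau)\le5\sqrt\tau$. Consequently, for $B\ge1$ and arguments in $(0,1]$,

$$B\psi(\tau)\le\psi(B^2\tau),\qquad\qquad \psi(\tau)\ge\epsilon\ \Longrightarrow\ \tau\ge\frac{\epsilon}{10\Lambda(\epsilon)}. \tag{2.3}$$

For the implication, note that $\tau\ge\epsilon^2/25$, so $\Lambda(\tau)\le10\Lambda(\epsilon)$.

It is convenient to eliminate $z$. Define

$$T_A(x,y)=(\partial f(x)+A^{\mathrm T}y)\times(\partial g^*(y)-Ax).$$

We call its zeros the *optimal pairs* of $A$. They are the saddle points of $\Phi_A(x,y)=f(x)+\langle y,Ax\rangle-g^*(y)$, and they form a product set. The pair $(x^*,y^*)$ is optimal exactly when $w^*=(x^*,Ax^*,y^*)$ is a zero of $S$. With $R=\|(x^*,y^*)\|>0$, the bound we seek is

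$$\|(x,y)-(x^*,y^*)\|\le R\,\psi(\kappa\|r\|/R)\quad\text{whenever } r\in T_A(x,y),\ \kappa\|r\|\le R. \tag{2.4}$$

Taking $r=0$ shows that it implies uniqueness of the optimal pair.

**Lemma 2.1.** *Suppose (2.4) holds with $\kappa\ge1$. Put $\nu=1+\|A\|$, $\mu=2\nu^2\kappa$ and $\bar R=2\nu R$. Then*

$$\|w-w^*\|\le\bar R\,\psi(\mu\|v\|/\bar R)\quad\text{whenever } v\in S(w),\ \mu\|v\|\le\bar R. \tag{2.5}$$

*Likewise, a bound of the form (1.1) for $T_A$ implies one for $S$.*

**Proof.** If $v=(v_1,v_2,v_3)\in S(x,z,y)$, then $r=(v_1+A^{\mathrm T}v_2,v_3)$ belongs to $T_A(x,y+v_2)$. Both assertions follow from

$$\|r\|\le\nu\|v\|,\qquad \|w-w^*\|\le\nu\|(x,y+v_2)-(x^*,y^*)\|+\|v\|.\qquad\square$$

## 3. The error bound for random matrices

We first vary the matrix along a line $A_\theta=A_0+\theta ba^{\mathrm T}$, where $a\in\mathbb R^n$ and $b\in\mathbb R^m$. To an optimal pair $(x,y)$ of $A_\theta$ we attach

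$$s=\langle a,x\rangle,\qquad t=\langle b,y\rangle,\qquad V(\theta)=\Phi_{A_\theta}(x,y).$$

Primes and subscripts indicate the same quantities at other parameters.

**Lemma 3.1.** *Suppose every $A_\theta$ has an optimal pair. For $\theta<\theta'$ and any choice of pairs,*

$$ts'\le\frac{V(\theta')-V(\theta)}{\theta'-\theta}\le t's. \tag{3.1}$$

*Given $\ell>0$, the parameters having a pair with $s,t>0$ and $|\log(s/t)|\le\ell$ form an interval. In its interior every optimal pair has these properties, and $(s,t)$ is unique outside a countable set of parameters.*

**Proof.** The saddle inequalities give

$$V(\theta')\ge\Phi_{A_{\theta'}}(x',y)=\Phi_{A_\theta}(x',y)+(\theta'-\theta)ts'\ge V(\theta)+(\theta'-\theta)ts'.$$

Exchanging the parameters completes the proof of (3.1).

Let $\theta_0<\theta<\theta_1$, where $\theta_0$ and $\theta_1$ have pairs of the stated kind. Any pair at $\theta$ satisfies $t_0s\le ts_0$ and $ts_1\le t_1s$. If $t\le0$, then $s\le0$, and (3.1) gives $V(\theta_1)\le V(\theta)\le V(\theta_0)$. This contradicts (3.1) for $\theta_0,\theta_1$, because $t_0s_1>0$. Hence $t>0$ and $s_1/t_1\le s/t\le s_0/t_0$.

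Optimal pairs form a product set, so nonuniqueness of $(s,t)$ implies nonuniqueness of $s/t$. Ratios at distinct parameters are ordered, so this occurs only countably often. $\square$

The next lemma concerns functions of one real variable. We write $|E|$ for Lebesgue measure.

**Lemma 3.2.** *Let $V$ and positive functions $s,t$ satisfy (3.1) on an open interval $I$, with $|\log(s/t)|\le\ell$ and $\ell\ge1$. Let $h>0$ and $0<\delta\le\frac12$. There are measurable sets $E_1,E_2$ with*

$$|E_1|\le11\ell h,\qquad |E_2\cap[ih,(i+1)h]|\le\delta h\quad(i\in\mathbb Z),$$

*such that the following holds. If $\theta\in I\setminus(E_1\cup E_2)$ and $0<\tau\le1$, then $\theta'=\theta\pm\tau h$ belongs to $I$ and*

$$\Big|\log\frac{s'}s\Big|+\Big|\log\frac{t'}t\Big|\le C\min\big\{1,\sqrt{\log(1/\delta)}\,\psi(\tau)\big\},\qquad \Big|\log\frac{t's}{ts'}\Big|\le2\tau. \tag{3.2}$$

**Proof.** Put $\phi=\frac12\log(t/s)$ and $q=(st)^{-1/2}$, so that $s=e^{-\phi}/q$ and $t=e^\phi/q$. By (3.1), $\phi$ is nondecreasing and

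$$V(\theta')-V(\theta)=\frac{\theta'-\theta}{qq'}\,e^{\epsilon}\quad\text{for some }|\epsilon|\le|\phi'-\phi|.$$

Take $\theta_0<\theta_1<\theta_2$. Substitute this expression in $V_2-V_0=(V_2-V_1)+(V_1-V_0)$ and multiply by $q_0q_1q_2$. We obtain

$$\Big|\log\frac{q(\theta_1)}{\bar q(\theta_1)}\Big|\le2(\phi_2-\phi_0), \tag{3.3}$$

where $\bar q$ is the affine function agreeing with $q$ at $\theta_0$ and $\theta_2$.

Call $\theta$ *regular* if $[\theta-3h,\theta+3h]\subset I$ and $|\phi(\theta')-\phi(\theta)|\le|\theta'-\theta|/h$ for all $\theta'\in I$. A point violating the second condition lies in a closed interval $J$ on which $\phi$ increases by more than $|J|/h$. The total increase of $\phi$ is at most $\ell$. By the Vitali covering lemma, the nonregular points of $I$ are therefore contained in a set $E_1$ of measure at most $5\ell h+6h$.

Let $\theta$ be regular. For $\theta',\theta''\in[\theta-h,\theta+h]$, apply (3.3) with midpoint $\theta'$ and one endpoint $\theta''$. Positivity of $q$ gives

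$$q(\theta'')\le Cq(\theta'). \tag{3.4}$$

Hence, for every closed interval $J$ with $\theta\in J\subset[\theta-h,\theta+h]$, the chord $\bar q_J$ of $q$ over $J$ satisfies

$$\sup_J|q-\bar q_J|\le Cq(\theta)|J|/h. \tag{3.5}$$

Now fix a grid interval $J_0=[ih,(i+1)h]$ containing a regular point, and give it the uniform probability. Let $J_j(\theta)$ be the dyadic subinterval of length $2^{-j}h$ containing $\theta$. Let $M_j(\theta)$ be the slope of the chord over $J_j(\theta)$, multiplied by $h/\sup_{J_0}q$.

Then $(M_j)$ is a martingale and $|M_0|\le1$. The modulus $|M_{j+1}-M_j|$ is constant on each $J_j$. By (3.5), it is at most an absolute constant $C_1$ if $J_j$ contains a regular point. Deleting all increments of larger modulus therefore gives a martingale $\tilde M$ that agrees with $M$ at regular points.

Put $u_p=\log(4(p+1)^2/\delta)$ for $p=0,1,\dots$. The maximal Azuma–Hoeffding inequality gives

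$$\operatorname{Prob}\Big\{\max_{j\le2^p}|\tilde M_j-M_0|>C_1\sqrt{2^{p+1}u_p}\Big\}\le2e^{-u_p}.$$

These probabilities sum to less than $\delta$. Let $E_2$ consist of these events, over all such $J_0$, together with the dyadic endpoints. At a regular point outside $E_2$,

$$|M_j|\le C\sqrt{\log(1/\delta)}\,\Lambda(2^{-j})\quad\text{for all }j\ge0.$$

Given $\tau$, choose $j$ with $2^{-j-1}<\tau\le2^{-j}$. The interval $[\theta-2^{-j}h,\theta+2^{-j}h]$ contains $J_j(\theta)$ and $\theta'$. Applying (3.5) to it gives

$$|q(\theta')-q(\theta)|\le Cq(\theta)\tau(1+|M_j|).$$

Together with (3.4) and $|\phi'-\phi|\le\tau$, this proves (3.2). $\square$

These lemmas control only two scalar projections of the solution along each line. Convex duality turns such estimates into a bound for all residuals.

**Theorem 3.1.** *Let $f,g$ be closed proper convex functions. Let $A=\bar A+\sigma G$, where $\bar A$ is arbitrary, $0<\sigma\le1$, and $G$ has independent standard normal entries. For $0<\delta\le\frac12$ and $\chi\ge2$ put*

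$$\kappa=C\,\frac{\sqrt{mn}\;\chi\log\chi\,\log(1/\delta)}{\sigma\delta}, \tag{3.6}$$

*with $C$ a sufficiently large absolute constant. With probability at least $1-\delta$, every optimal pair of $A$ with*

$$0<\|x^*\|/\chi\le\|y^*\|\le\chi\|x^*\| \tag{3.7}$$

*satisfies (2.4).*

**Proof.** *Step 1: bounded domains.* Add to $f$ and $g^*$ the indicators of balls of a large radius about the origin. A violation of (2.4) involving only points in these balls remains a violation for the modified functions. The events that such a violation exists increase with the radius, and $\kappa$ does not depend on it. We may thus assume that $f$ and $g^*$ have bounded domains. Every $T_A$ is then maximal monotone with bounded domain, and so has a zero.

*Step 2: most rank-one directions are good.* Put $\ell=\log(400\chi)$ and $h=\sigma\delta/(720\ell\sqrt{mn})$. Call $(A,a,b)$ *good* if every optimal pair of $A$ with $st\neq0$ and $|\log|s/t||\le\ell$ has the following property:

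> For each $\tau\in(0,1]$ and each sign, $A\pm\tau hba^{\mathrm T}$ has an optimal pair with $s'/s>0$ and $t'/t>0$ that satisfies (3.2), with $\delta/64$ in place of $\delta$.

Optimal pairs have a closed graph and lie in a fixed compact set. The triples that are not good therefore form an analytic set, and Fubini's theorem applies.

Fix nonzero $a,b$ and write $A=A_0+\theta ba^{\mathrm T}$, with $A_0$ orthogonal to $ba^{\mathrm T}$. Then $\theta$ is normal and independent of $A_0$, with density at most $D=\|a\|\|b\|/\sigma$. The upper Riemann sum of this density with mesh $h$ is at most $1+2hD$. Apply Lemmas 3.1 and 3.2, with any selection of optimal pairs, to the four choices $(\pm a,\pm b)$. The probability that $(A,a,b)$ is not good is at most

$$4\big[11\ell hD+\tfrac\delta{64}(1+2hD)\big]\le\tfrac\delta{16}+45\ell hD.$$

Now let $a,b$ be standard Gaussian vectors, independent of each other and of $A$. Since $\mathbb E\|a\|\|b\|\le\sqrt{mn}$, the last expression has mean at most $\delta/8$. By Markov's inequality, with probability at least $1-\delta$ the matrix $A$ is such that the good $(a,b)$ have Gaussian measure at least $7/8$.

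Fix such an $A$ and an optimal pair satisfying (3.7). Put $X=\|x^*\|$ and $Y=\|y^*\|$. Outside a set of $(a,b)$ of measure less than $1/8$, both $|s|/X$ and $|t|/Y$ lie in $[1/20,20]$. Let $\mathcal G$ be the set of good $(a,b)$ with this property. It has measure at least $3/4$, and $|\log|s/t||\le\ell$ on it.

Replace $f$ by $f(X\,\cdot)/(XY)$ and $g^*$ by $g^*(Y\,\cdot)/(XY)$. For every matrix, this changes a point $(x,y)$ into $(x/X,y/Y)$ and its residual $(d,e)$ into $(d/Y,e/X)$. Until the end of the proof we may therefore take $X=Y=1$.

*Step 3: test vectors.* Define

$$\begin{aligned}
\mathcal P(\xi,e)&=f(x^*+\xi)+g(A(x^*+\xi)+e)-f(x^*)-g(Ax^*)-\langle y^*,e\rangle,\\
\mathcal D(\eta,d)&=f^*(d-A^{\mathrm T}(y^*+\eta))+g^*(y^*+\eta)-f^*(-A^{\mathrm T}y^*)-g^*(y^*)-\langle x^*,d\rangle.
\end{aligned}$$

The Fenchel–Young inequality gives

$$\langle\xi,d\rangle+\langle\eta,e\rangle\le\mathcal P(\xi,e)+\mathcal D(\eta,d), \tag{3.8}$$

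with equality if $(d,e)\in T_A(x^*+\xi,y^*+\eta)$. Setting either pair of arguments to zero shows that $\mathcal P,\mathcal D\ge0$.

Fix $\tau\in(0,1]$ and put $\beta=\sqrt{\log(1/\delta)}\,\psi(\tau)\ge\tau$. For $(a,b)\in\mathcal G$ and either sign, let $(x^*+\xi,y^*+\eta)$ be the optimal pair of $A\pm\tau hba^{\mathrm T}$ provided by goodness. It has the following residual for $T_A$:

$$d=\mp\tau ht'a,\qquad e=\pm\tau hs'b.$$

Here $c\le|s'|,|t'|\le C$, and $s',t'$ have the signs of $s,t$. Equality in (3.8) reads $\mathcal P+\mathcal D=\pm\tau h(t's-ts')$. Thus (3.2) gives

$$\mathcal P(\xi,e)+\mathcal D(\eta,d)\le C\tau^2h,\qquad|\langle a,\xi\rangle|+|\langle b,\eta\rangle|\le C\beta. \tag{3.9}$$

Let $\mathcal B$ be the set of $b$ whose section $\{a:(a,b)\in\mathcal G\}$ has measure at least $\frac12$. Then $\mathcal B$ has measure at least $\frac12$. We shall use the fact that, for any vector $\xi$, a set of standard Gaussian measure at least $\frac12$ contains some $a$ with $|\langle a,\xi\rangle|\ge\|\xi\|/2$.

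We claim that

$$\|\xi\|\le C\beta\quad\text{for every test vector with }b\in\mathcal B. \tag{3.10}$$

Keep $b$ fixed and choose $\tilde a$ in its section with $|\langle\tilde a,\xi\rangle|\ge\|\xi\|/2$. For one of the two signs, the test vectors of $(\tilde a,b)$ satisfy $\langle\xi,\tilde d\rangle\ge c\tau h\|\xi\|$. Since $e$ is a multiple of $b$, (3.8) and (3.9) give

$$c\tau h\|\xi\|\le\mathcal P(\xi,e)+\mathcal D(\tilde\eta,\tilde d)+|\langle\tilde\eta,e\rangle|\le C\tau h\beta.$$

This proves (3.10).

*Step 4: arbitrary residuals.* Let $(\hat d,\hat e)\in T_A(x^*+\hat\xi,y^*+\hat\eta)$ have norm at most $\rho$, and put $\Delta=\|(\hat\xi,\hat\eta)\|$. By the equality case of (3.8), $\mathcal P(\hat\xi,\hat e)$ and $\mathcal D(\hat\eta,\hat d)$ are at most $\rho\Delta$.

Choose $b\in\mathcal B$ with $|\langle b,\hat\eta\rangle|\ge\|\hat\eta\|/2$. Choose an associated test pair $(\xi,e)$ with $\langle\hat\eta,e\rangle\ge c\tau h\|\hat\eta\|$. By (3.8)–(3.10),

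$$c\tau h\|\hat\eta\|\le C\tau^2h+\rho\Delta+C\beta\rho.$$

Relations (3.8) and (3.9) are symmetric in the primal and dual objects, so the same bound holds for $\hat\xi$. Add the two bounds. If $\tau\ge C_2\rho/h$ with $C_2$ sufficiently large, the terms $\rho\Delta$ can be absorbed on the left, and $\Delta\le C\beta$.

Finally undo the scaling. For an original residual $r$ we may take $\rho=2\chi\|r\|/R$, and the original distance is at most $R\Delta$. Take $\tau=C_2\rho/h$, or let $\tau\to0$ if $r=0$. This gives

$$\|(x,y)-(x^*,y^*)\|\le CR\sqrt{\log(1/\delta)}\;\psi\Big(\frac{2C_2\chi\|r\|}{hR}\Big)$$

whenever the argument of $\psi$ is at most one. The first inequality in (2.3) now yields (2.4) with the constant (3.6). $\square$

**Corollary 3.1.** *Fix closed proper convex $f,g$. For Lebesgue almost every $A$, any optimal pair with $x^*\neq0$ and $y^*\neq0$ is the only optimal pair and satisfies (2.4) for some finite $\kappa\ge1$.*

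**Proof.** Take $\bar A=0$ and $\sigma=1$. For each integer $\chi\ge2$, the matrices having a pair that satisfies (3.7) but violates the conclusion have Gaussian measure at most $\delta$, for every $\delta$. Take the union over $\chi$. $\square$

**Remark 3.1.** Neither nonvanishing condition can be omitted. Let $m=n=1$ and $A\neq0$. For $f=0$ and $g(z)=(z-1)^4$ we have $y^*=0$. For $f$ the indicator of $\{0\}$ and $g^*(y)=(y-1)^4$ we have $x^*=0$. In both cases there are points at distance of order $\epsilon$ from the solution with residual of order $\epsilon^3$.

## 4. Rate of convergence

**Lemma 4.1.** *Assume (2.5). Let $v^k\in S(w^k)$ for $k\ge1$, and suppose that*

$$0\le\Delta_k\le\|w^k-w^*\|,\qquad\Delta_{k+1}^2\le\Delta_k^2-\gamma\|v^{k+1}\|^2$$

*with $\gamma>0$. For $0<\epsilon\le1$ and $u=16+\log(1/\epsilon)$, we have $\Delta_k\le\epsilon\bar R$ whenever*

$$k\ge C\Big(1+\frac{\mu^2}\gamma\Big)\Big(\frac{\Delta_0^2}{\bar R^2}+u^2\log\log u\Big).$$

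**Proof.** If $\Delta_{k+1}>2^{-j}\bar R$ for an integer $j\ge0$, then (2.3) and (2.5) imply

$$\|v^{k+1}\|\ge\frac{2^{-j}\bar R}{10\mu\Lambda(2^{-j})}.$$

(This is immediate if $\mu\|v^{k+1}\|>\bar R$.) Hence $\Delta_k\le\bar R$ after at most $1+C\mu^2\Delta_0^2/(\gamma\bar R^2)$ steps. Passing from $2^{1-j}\bar R$ to $2^{-j}\bar R$ takes at most $1+C\mu^2\Lambda(2^{-j})^2/\gamma$ further steps. Sum over $1\le j\le\lceil\log_2(1/\epsilon)\rceil$. $\square$

**Theorem 4.1.** *Fix closed proper convex $f,g$. For almost every $A$ having an optimal pair with $x^*\neq0$ and $y^*\ne0$, every exact PCPM sequence with steps (2.1) satisfies*

$$\|w^k-w^*\|\le\exp\big(-c\sqrt{k/\log\log k}\,\big)\quad\text{for all large }k, \tag{4.1}$$

*where $c>0$ depends on the problem and the steps.*

**Proof.** By Corollary 3.1, Lemma 2.1 and (2.2), Lemma 4.1 applies with $\Delta_k=\|w^k-w^*\|$. Take $u$ to be a small multiple of $\sqrt{k/\log\log k}$. $\square$

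**Theorem 4.2.** *In the setting of Theorem 3.1, put $\nu=1+\|A\|$ and run the exact PCPM from $w^0=0$ with $\lambda_k=1/(4\nu)$. With probability at least $1-\delta$ the following holds. If $A$ has an optimal pair satisfying (3.7), then for every $\epsilon\in(0,1]$ we have $\|w^k-w^*\|\le\epsilon\|w^*\|$ whenever*

$$k\ge C\nu^6\kappa^2\,u^2\log\log u,\qquad u=16+\log(2\nu/\epsilon),$$

*with $\kappa$ given by (3.6).*

**Proof.** Here $\gamma\ge c\nu^{-2}$, $\mu=2\nu^2\kappa$ and $R\le\|w^*\|\le\bar R=2\nu R$. Apply Lemma 4.1 with accuracy $\epsilon/(2\nu)$. $\square$

Outside a null set of matrices, the logarithmic loss can occur only when the multiplier is orthogonal to $Ax^*$.

**Theorem 4.3.** *Fix closed proper convex $f,g$. For almost every $A$ having an optimal pair with $\langle y^*,Ax^*\rangle\neq0$, condition (1.1) holds, and the exact PCPM with steps (2.1) converges linearly.*

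**Proof.** Constants in this proof depend on the point considered. Parametrize the graphs of $\partial f$ and $\partial g^*$ by $p=(p_1,p_2)\in\mathbb R^{n+m}$, through

$$x=\operatorname{prox}_fp_1,\quad u=p_1-x,\qquad y=\operatorname{prox}_{g^*}p_2,\quad z=p_2-y.$$

The corresponding residual for $T_A$ is $r=(u+A^{\mathrm T}y,\ z-Ax)$. The locally Lipschitz function

$$Q(p)=\langle x,u\rangle+\langle y,z\rangle=\langle(x,y),r\rangle$$

does not depend on $A$. The optimal pairs in question correspond to points of $\Sigma=\{p:Q(p)=0,\ \langle y,z\rangle\ne0\}$.

At $\bar p\in\Sigma$ one of the two products in $Q$ is positive. Suppose it is $\langle y,z\rangle=\frac14(\|p_2\|^2-\|y-z\|^2)$; the other case is symmetric. The map $p_2\mapsto y-z$ is nonexpansive, and $\|\bar p_2\|>\|\bar y-\bar z\|$. Hence, near $\bar p$, the function $Q$ increases at a uniformly positive rate in the direction $(0,\bar p_2)$. It follows that $\Sigma$ is locally a Lipschitz graph of dimension $m+n-1$, and that locally $\operatorname{dist}(p,\Sigma)\le C|Q(p)|$.

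Fix indices $i,j$, and let $\tilde A$ denote the entries outside row $i$ and column $j$. Where $x_jy_i\neq0$, the equations

$$Ax=z,\qquad(A^{\mathrm T}y)_l=-u_l\quad(l\ne j)$$

form a triangular system for the remaining entries, with pivots $x_j$ and $y_i$. They define a locally Lipschitz matrix $\mathcal A(p,\tilde A)$. For a matrix $A$ with entries $\tilde A$, we have locally $\|\mathcal A(p,\tilde A)-A\|\le C\|r\|$.

Restrict $p$ to $\Sigma$. In countably many charts, $\mathcal A$ is then a Lipschitz map between spaces of the same dimension $mn$. By Rademacher's theorem and the area formula [9], for almost every $A$ this map has an invertible derivative at every preimage of $A$. Near such a preimage $(p^*,\tilde A)$, comparison of $p$ with a nearest point of $\Sigma$ gives

$$\|p-p^*\|\le C\big(\|\mathcal A(p,\tilde A)-A\|+|Q(p)|\big)\le C\|r\|.$$

Discard the exceptional matrices for all $i,j$, and those of Corollary 3.1. By that corollary, a small residual forces $p$ to be near $p^*$. Lemma 2.1 now gives (1.1). Since $v^k\to0$, (2.2) yields $(1+\gamma/\mu^2)\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2$ for large $k$. $\square$

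## 5. Sharpness of the rate

We take $n=1$, $m=2$ and $f=0$, so that (P) minimizes a convex function along a line through the origin. The first lemma describes a convex function shaped like a narrow valley. Subscripts 1 and 2 denote orthonormal coordinates.

**Lemma 5.1.** *Let $B\ge0$ be a finite convex function on $\mathbb R^2$ with $B(0)=0$, and let $r>0$, $\beta\ge1$. Suppose there are vectors $\zeta^\pm,\eta^\pm$ such that*

$$\zeta_1^\pm=\eta_2^\pm=\pm r,\qquad|\zeta_2^\pm|,|\eta_1^\pm|\le r/\beta,\qquad B(\zeta^\pm),B^*(\eta^\pm)\le r^2/\beta^2,$$

*and all four products $\langle\zeta^\pm,\eta^\pm\rangle$ are at least $-r^2/\beta^2$. If $\pi\in\partial B(\zeta)$ and $\|\zeta\|,\|\pi\|\le r/4$, then*

$$|\zeta_2|+|\pi_1|\le4r/\beta,\qquad\langle\zeta,\pi\rangle\le r^2/\beta^2. \tag{5.1}$$

**Proof.** Put $E=\langle\zeta,\pi\rangle=B(\zeta)+B^*(\pi)$ and $M=|\zeta_2|+|\pi_1|$. Note that $B^*\ge0$ and $E\le rM/4$. By Fenchel–Young,

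$$\langle\zeta,\eta^\pm\rangle\le B(\zeta)+r^2/\beta^2,\qquad\langle\zeta^\pm,\pi\rangle\le B^*(\pi)+r^2/\beta^2.$$

Choosing the signs and adding gives $rM\le E+5r^2/(2\beta)$, which proves the first bound.

Multiply one of $\zeta^\pm$ and one of $\eta^\pm$ by factors in $[0,\frac14]$ to obtain $\tilde\zeta,\tilde\eta$ with $\tilde\zeta_1=\zeta_1$ and $\tilde\eta_2=\pi_2$. Then $\zeta-\tilde\zeta$ is orthogonal to $\pi-\tilde\eta$, so

$$E=\langle\tilde\zeta,\pi\rangle+\langle\zeta,\tilde\eta\rangle-\langle\tilde\zeta,\tilde\eta\rangle\le\tfrac14E+\tfrac9{16}r^2/\beta^2.\qquad\square$$

Our example is built from

$$W(\theta)=\sum_{j\ge1}2^{-j}\sin(2^j\theta),\qquad Z_i(\theta)=\sum_{j=1}^i\cos(2^j\theta).$$

Split the series where $2^{-j}$ is comparable to $|h|$, and apply Taylor's formula to the initial part. Since $|Z_i-Z_j|\le|i-j|$, we get, for $0<|h|\le1$ and $i\ge0$,

$$W(\theta+h)-W(\theta)=h\big[Z_i(\theta)+O(1+|\log(2^i|h|)|)\big], \tag{5.2}$$

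$$\frac1h\int_\theta^{\theta+h}W=\frac{W(\theta)+W(\theta+h)}2+O(|h|). \tag{5.3}$$

**Lemma 5.2.** *For almost every $\theta$,*

$$\limsup_{J\to\infty}\frac{Z_J}{\sqrt{J\log\log J}}=1,\qquad\limsup_{J\to\infty}\frac{\sum_{i<J}Z_i^2}{J^2\log\log J}>0.$$

**Proof.** We use Weiss's theorem [19]. If $N_J^2=\frac12\sum_{j\le J}a_j^2\to\infty$ and $\max_{j\le J}|a_j|=o(N_J/\sqrt{\log\log N_J})$, then almost everywhere

$$\limsup_{J\to\infty}\frac{\sum_{j\le J}a_j\cos(2^j\theta)}{\sqrt{2N_J^2\log\log N_J}}=1.$$

The choice $a_j=1$ gives the first assertion. Use also $a_j=j$ and the identity $\sum_{i<J}Z_i=JZ_J-\sum_{j\le J}j\cos(2^j\theta)$. They show that the upper limit of $\sum_{i<J}Z_i/\sqrt{J^3\log\log J}$ is at least $1-1/\sqrt3$. The Cauchy–Schwarz inequality gives the second assertion. $\square$

**Theorem 5.1.** *Let $n=1$, $m=2$, $f=0$ and $0<\lambda<\frac12$. There are a finite convex function $g$ and a nonempty open set $\Omega$ of matrices of norm less than one with the following properties. For almost every $A\in\Omega$, the saddle point is unique, $x^*\ne0$, $y^*\neq0$, and there are constants $c,C>0$ such that:*

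*(i) there exist $v_j\in S(w_j)$ with $0\neq v_j\to0$ and $\|w_j-w^*\|\ge c\,\psi(\|v_j\|)$;*

*(ii) for every $w^0$ in a nonempty open set, the exact PCPM with $\lambda_k=\lambda$ satisfies*

$$\|w^k-w^*\|\ge\exp\big(-C\sqrt{k/\log\log k}\,\big)\quad\text{for infinitely many }k.$$

**Proof.** *Step 1: construction.* Let $K$ be large; it will be chosen in Step 3. For $\theta\in[0,1/K]$ put $\omega=\sqrt{2+W}$ and

$$\mathbf e_1(\theta)=(\cos\theta,\sin\theta),\qquad\mathbf e_2(\theta)=(-\sin\theta,\cos\theta),$$

$$z(\theta)=\omega e^{-K\theta}\mathbf e_1(\theta),\qquad y(\theta)=\omega e^{K\theta}\mathbf e_2(\theta),\qquad V(\theta)=\int_0^\theta\omega^2.$$

Write $h=\theta'-\theta$ and $\omega'=\omega(\theta')$. Then $\langle y(\theta),z(\theta')\rangle=\omega\omega'e^{-Kh}\sin h$, which has modulus at most $9|h|$. By (5.2) with $i=0$, we have $(\omega'-\omega)^2=O(|h|)$. Thus (5.3) gives $V(\theta')-V(\theta)=\omega\omega'h+O(h^2)$. With constants independent of $K$, it follows that

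$$\Gamma(\theta,\theta'):=V(\theta')-V(\theta)-\langle y(\theta),z(\theta')\rangle=\omega\omega'h(1-e^{-Kh})+O(h^2).$$

Since $1\le\omega\omega'\le3$ and $K|h|\le1$, for large $K$ we have

$$\tfrac12Kh^2\le\Gamma(\theta,\theta')\le6Kh^2. \tag{5.4}$$

Put $H=K/405$ and define the finite convex function

$$g(z)=\max_{0\le\theta\le1/K}\Big\{V(\theta)+\langle y(\theta),z\rangle+\frac H2\langle y(\theta),z\rangle^2\Big\}.$$

For $|\epsilon|\le1$ we claim that

$$g((1+\epsilon)z(\theta'))\le V(\theta')+\frac{\epsilon^2}{2H},\qquad g^*((1+\epsilon)y(\theta'))\le-V(\theta')+\frac{\epsilon^2}{2H}. \tag{5.5}$$

For the first inequality put $\alpha=\langle y(\theta),z(\theta')\rangle$. The term indexed by $\theta$ is at most $V(\theta')-\frac12Kh^2+\epsilon\alpha+2H\alpha^2$. Now use $\epsilon\alpha\le\epsilon^2/(2H)+H\alpha^2/2$ and $\alpha^2\le81h^2$. For the second, bound $g$ below by the term indexed by $\theta'$ and take conjugates.

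Taking $\epsilon=0$ and using Fenchel–Young gives

$$g(z(\theta))=V(\theta)=-g^*(y(\theta)),\qquad y(\theta)\in\partial g(z(\theta)).$$

Let $\Omega=\{\varrho\,\mathbf e_1(\theta):\frac12<\varrho<1,\ 0<\theta<1/K\}$. For $A=\varrho\,\mathbf e_1(\theta)$, a saddle point is

$$x^*=\|z(\theta)\|/\varrho,\qquad z^*=z(\theta),\qquad y^*=y(\theta).$$

Fix an $A\in\Omega$ for which Corollary 3.1 and Lemma 5.2 hold. From now on use coordinates in the basis $\mathbf e_1(\theta),\mathbf e_2(\theta)$.

*Step 2: the shape of $g$ at each scale.* Put $B(\zeta)=g(z^*+\zeta)-g(z^*)-\langle y^*,\zeta\rangle$. By (5.5), the vectors $\zeta^\pm=(\pm r,0)$ and $\eta^\pm=(0,\pm r)$ satisfy the hypotheses of Lemma 5.1 for every $r\le\frac13$, with $\beta=\bar\beta:=\sqrt H/2$.

A better choice is available when $|Z_i|$ is large. Put $\zeta(h)=z(\theta+h)-z^*$ and $\eta(h)=y(\theta+h)-y^*$. With positive constants $c_1,c_2$ and error terms that may depend on $K$ and $\theta$,

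$$\begin{aligned}
\zeta_1(h)&=c_1[W(\theta+h)-W(\theta)]+O(|h|),&\zeta_2(h)&=O(|h|),\\
\eta_2(h)&=c_2[W(\theta+h)-W(\theta)]+O(|h|),&\eta_1(h)&=O(|h|).
\end{aligned} \tag{5.6}$$

Moreover $B(\zeta(h))=\Gamma(\theta,\theta+h)$, $B^*(\eta(h))=\Gamma(\theta+h,\theta)$, and

$$\langle\zeta(h),\eta(h')\rangle=\Gamma(\theta,\theta+h)+\Gamma(\theta+h',\theta)-\Gamma(\theta+h',\theta+h).$$

By (5.4), all three quantities are $O(h^2)$ when $h'=\pm h$.

Let $r_i=C_02^{-i}$, where $C_0$ is fixed. If $i$ and $|Z_i|$ are large, take $h=\pm C'r_i/|Z_i|$, with $C'$ a sufficiently large constant. By (5.2), $W(\theta+h)-W(\theta)=h[Z_i+O(\log|Z_i|)]$. The two values of $\zeta_1(h)$ therefore have opposite signs and modulus at least $r_i$, and so do those of $\eta_2(h)$.

Shrink the four vectors until these coordinates equal $\pm r_i$. By convexity, the other bounds are preserved. Together with the first choice of vectors, this shows that for all $i\ge i_0$,

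$$\text{(5.1) holds with } r=r_i\text{ and }\beta=\beta_i:=\max\{\bar\beta,c'|Z_i|\}. \tag{5.7}$$

Here $i_0$ and $c'>0$ may depend on $K$, $\theta$ and $C_0$.

We can already prove (i). The point $w=w^*+(\zeta_1(h)/\varrho,\zeta(h),\eta(h))$ has the residual $v=(\varrho\eta_1(h),0,(0,\zeta_2(h)))\in S(w)$, whose norm is comparable to $|h|$. Take $h=2^{-j}$ and apply (5.2), (5.6) and the first assertion of Lemma 5.2.

*Step 3: an invariant set of slow iterates.* Constants in this step depend only on $\lambda$. Write $w^k-w^*=(\xi,\zeta,\eta)$ and $\Delta=\|w^k-w^*\|$, and mark the next iterate by a prime. The method reads

$$p=\eta+\lambda(A\xi-\zeta),\quad\xi'=\xi-\lambda\varrho p_1,\quad\zeta'+\lambda\pi=\zeta+\lambda p,\quad\eta'=\eta+\lambda(A\xi'-\zeta'),$$

where $\pi\in\partial B(\zeta')$. Since $\langle\zeta',\pi\rangle\ge0$, we can fix $C_0$ so that $\|\zeta'\|,\|\pi\|\le C_0\Delta/8$.

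Put $d=\varrho\xi-\zeta_1$ and $\alpha=\lambda^2(1+\varrho^2)\in(\lambda^2,\frac12)$. Then

$$d'=(1-\alpha)d-(\alpha/\lambda)\eta_1+\lambda\pi_1,\qquad\eta_1'=\eta_1+\lambda d'.$$

When $\pi_1=0$, this recursion multiplies $(1-\alpha)d^2+(1+\varrho^2)\eta_1^2$ by exactly $1-\alpha$. Define

$$F=(1-\alpha)d^2+(1+\varrho^2)\eta_1^2+\zeta_2^2,\qquad E=\pi_1^2+(\zeta_2')^2+\langle\zeta',\pi\rangle.$$

With $\vartheta=\sqrt{1-\lambda^2}$ we have $\sqrt{F'}\le\vartheta\sqrt F+C\sqrt E$, and hence

$$F'\le\vartheta F+CE. \tag{5.8}$$

The update formulas also give

$$\Delta^2-\Delta'^2=\|w^{k+1}-w^k\|^2+2\lambda\langle\zeta',\pi\rangle+2\lambda\langle p-\eta',A\xi'-\zeta'\rangle.$$

Since $A\xi-\zeta=(d,-\zeta_2)$, each of $w^{k+1}-w^k$, $p-\eta'$ and $A\xi'-\zeta'$ has squared norm at most $C(F+E)$. Therefore

$$\Delta^2-\Delta'^2\le C(F+E). \tag{5.9}$$

By (5.8) and (5.9), for $C_1$ sufficiently large the quantity $U=\Delta^2-C_1F$ satisfies $U'\ge U-CE$.

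Suppose that $U\ge C_1F$ and $4^{-i-1}<U\le4^{-i}$, with $i\ge i_0$. Then $\Delta^2\le2U$, so $\|\zeta'\|,\|\pi\|\le r_i/4$. By (5.7), $E\le CU/\beta_i^2$. Consequently

$$U'\ge(1-C_3/\beta_i^2)U,\qquad C_1F'\le(\vartheta+C_3/\beta_i^2)U, \tag{5.10}$$

where $C_3$ depends only on $\lambda$. Now choose $K$ so large that $2C_3/\bar\beta^2\le1-\vartheta$. Then $U'\ge C_1F'$ and $U'\ge U/2$.

Take $w^0$ in the open set defined by $U>C_1F$ and $\Delta<2^{-i_0}$. This set is nonempty, since it contains all sufficiently small nonzero displacements of $\eta_2$ alone. By (2.2), $\Delta$ does not increase. Induction therefore gives $U>0$ and (5.10) at every iteration.

*Step 4: counting iterations.* By Theorem 4.1, $U\to0$. It loses at most a factor two per step. For each $i>i_0$ it must therefore lose a factor two through steps starting in $(4^{-i-1},4^{-i}]$. By (5.10), this takes at least $c\beta_i^2$ steps.

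Let $k(J)$ be the first index at which $U\le4^{-J}$. By (5.7) and Lemma 5.2, with constants now depending on the instance,

$$k(J)\ge c\sum_{i_0<i<J}Z_i^2\ge cJ^2\log\log J\quad\text{for infinitely many }J.$$

At these indices $J\le C\sqrt{k/\log\log k}$, while $\|w^k-w^*\|\ge\sqrt U\ge2^{-J-1}$. This proves (ii). $\square$

## 6. Other methods and applications

### 6.1. The alternating direction method

The error bound belongs to the problem, so it applies to other methods as well. Consider the alternating direction method of multipliers with a fixed penalty $\lambda>0$ (Algorithm A in [5]), and assume its subproblems have solutions. Its optimality conditions give

$$v^{k+1}=\big(\lambda A^{\mathrm T}(z^k-z^{k+1}),\ 0,\ (y^k-y^{k+1})/\lambda\big)\in S(w^{k+1}).$$

For $k\ge1$, the quantity $\lambda\|z^k-z^*\|^2+\lambda^{-1}\|y^k-y^*\|^2$ decreases in one step by at least $\lambda\|z^{k+1}-z^k\|^2+\lambda^{-1}\|y^{k+1}-y^k\|^2$; see [4, Appendix A]. Lemma 4.1 therefore applies with $\Delta_k$ a small multiple of its square root.

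Since $\|v^{k+1}\|\le\Delta_k/\sqrt\gamma$, the bounds (2.5) and (1.1) transfer the decay of $\Delta_k$ to $w^{k+1}$. Thus (4.1) holds for this method for the matrices of Theorem 4.1, and convergence is R-linear for those of Theorem 4.3. The lower bound of Theorem 5.1(ii) is proved only for the PCPM.

### 6.2. Applications

*Conic programs.* Fix any closed convex cone $\mathcal K$ and any vectors $b,c$, and consider $\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\}$. At an optimal pair, $\langle y^*,Ax^*\rangle=-\langle c,x^*\rangle$. By Theorem 4.3, the PCPM converges linearly for almost every $A$ for which a saddle point exists and the optimal value is nonzero.

*Minimum norm problems.* Let $f$ be any norm, let $g$ be the indicator of a fixed $b\neq0$, and let $m\le n$. Almost every $A$ is surjective, so an optimal pair exists, and $\langle y^*,Ax^*\rangle=-f(x^*)\neq0$. Convergence is therefore linear for almost every $A$.

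*Zero-sum games.* Let $f$ and $g^*$ be the indicators of nonempty compact convex strategy sets that do not contain the origin. Optimal pairs always exist, and (3.7) holds with a $\chi$ determined by the two sets. Theorem 4.2 then gives an iteration bound with probability at least $1-\delta$ when only the payoff matrix is perturbed. For simplices and sets of density matrices one may take $\chi=\max\{2,\sqrt m,\sqrt n\}$. This covers far more strategy sets than [2], although for simplices [2] has the better dependence on the accuracy.

We do not claim that the polynomial factor in Theorem 4.2 is optimal. Our results also allow every entry of $A$ to vary, so they do not cover matrices with a prescribed sparsity pattern.
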